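# A Limit to the Blessing of Dimensionality in Membership Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

How much privacy can a regularized classifier gain from width? Tan et al. (2023) found that suitably regularized wide models can be both more accurate and more resistant to membership inference than narrow ones. We bound the possible gain in their data model, where labels follow a logistic law in $d$ Gaussian features with Gaussian coefficients. Consider a learner that minimizes cross-entropy on $n\ge d$ samples plus a label-independent penalty, and whose normalized logits have sub-exponential tails. We prove that a single loss query achieves membership advantage of order at least
$$\min\Big\{\frac dn\,\mathrm{SNR},\ \frac{\sqrt{d/n}}{\log^2(en/d)}\Big\},$$
where SNR is the signal-to-noise ratio of the test logits. The function class, penalty and nuisance features are otherwise arbitrary, and no convexity is assumed. For $d\le n\le d^2$, ridge logistic regression with $d$ parameters and a random linear penalty matches the first term. The bound is specific to regularized learning: another kind of predictor attains the optimal order of SNR with advantage zero.

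## 1 INTRODUCTION

A membership inference (MI) attack tries to decide whether a given record was used to train a model. Larger models are often easier to attack, but Tan et al. (2023) showed that this trend can reverse when width and regularization are tuned together. They established this "blessing of dimensionality" for ridge logistic regression with $d$ informative features and many weak nuisance features, and observed it in neural networks. They asked which losses, regularizers and feature distributions give the most private model, and whether other regularizers can extract more privacy from large models.

There appears to be much room for improvement. A wide model can treat its training points quite differently from their neighbors, and a nonconvex penalty can encode elaborate preferences. Could some such combination remove the leakage altogether?

We show that it cannot, for the logistic data model of Tan et al. and learners whose normalized logits have sub-exponential tails. The act of minimizing a penalized loss forces a leak governed by $d/n$, whatever the number of parameters. Our contributions in this setting are the following.

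1. We prove a **lower bound on MI advantage that is independent of width, architecture and regularizer** (Theorem 1). It is non-asymptotic and is achieved by a sample-specific loss threshold. It also covers approximate minimizers and Gibbs posteriors.

2. For $d\le n\le d^2$, we show that **width improves the optimal trade-off by at most a constant factor**, until the signal-to-noise ratio is within a squared logarithm of its largest possible order (Theorem 2 and Corollary 3).

3. We introduce a **three-label coupling** that analyzes a regularized learner through its optimality alone. It needs no description of the trained model.

**Related Work.** Precise analyses of black-box MI usually treat a specific estimator, such as minimum-norm regression (Tan et al., 2022), ridge logistic regression (Tan et al., 2023) or least squares (Dorseuil et al., 2026). Yeom et al. (2018) and Aubinais et al. (2023) obtain successful attacks from an assumption of overfitting. Sablayrolles et al. (2019) show that for Gibbs posteriors the optimal attack depends on the model only through the loss. We assume no overfitting and prove how large the advantage must be. Cheng et al. (2022) and Cheng and Barber (2026) study the different question of when accurate linear regression requires small training error.

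The closest lower bounds come from tracing and score attacks (Dwork et al., 2015; Cai et al., 2023; Voitovych et al., 2025). These attacks correlate a record with a parameter estimate, and our rate has the form familiar from that work. For a linear model in the $d$ informative features, the score attack needs only one query. For a wide or nonlinear model, it needs the weights or further queries to recover a parameter estimate. This is a real obstruction, because a predictor can answer each training point with a model that never saw it (Tang et al., 2022). Relatedly, Lovig (2026) modifies gradient descent so that a corrected training error tracks the test error. To our knowledge, no earlier single-query lower bound covers arbitrary function classes and penalties.

Our proof uses three classical ideas: the exchange argument behind cyclic monotonicity (Rockafellar, 1966), a rearrangement inequality of the type due to Lorentz (1953), and Gaussian integration by parts as used in tracing attacks.

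## 2 FOUNDATIONS FOR A WIDTH-INDEPENDENT BOUND

Let $\rho(t)=\log(1+e^t)$, and let $\ell(y,t)=\rho(t)-yt$ be the cross-entropy loss. Fix a signal strength $\sigma>0$ and put $\mu(z)=\rho'(\sigma z)$.

A feature vector is $x=(u,v)$ with $u\sim\mathcal N(0,I_d/d)$. The nuisance part $v$ may have any dimension and any fixed joint law with $u$. The coefficients $\theta\sim\mathcal N(0,I_d)$ are independent of the features, and
$$y\mid x,\theta\sim\mathrm{Bernoulli}(\mu(z)),\qquad z=u^\top\theta .$$
The bi-level ensemble of Tan et al. (2023) is the case where $v$ is an independent isotropic Gaussian vector, with $\sigma=\sigma_\beta$ and $\beta^*=(\sigma\theta,0)$.

**Experiment 1** (following Yeom et al., 2018).

1. Draw $\theta$ and then $n$ independent records $S=((x_i,y_i))_{i\le n}$.
2. Train a real-valued function $\hat f$ from $S$ and an independent random seed.
3. If $m=1$, let $(x,y)$ be a uniformly chosen record of $S$. If $m=0$, let it be a fresh record.
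4. The adversary, who knows the data distribution and hence $\theta$, sees $(x,y,\hat f(x))$ and guesses $m$.

We write $\Pr_m$ and $\mathbb E_m$ for the two cases. All objects are assumed measurable.

**Definition 1** (Advantage). The advantage of the sample-specific loss threshold attack is
$$\mathrm{Adv}_{\rm thr}=\mathbb E\sup_{b\in\mathbb R}\Big[\Pr\nolimits_1\big(\ell(y,\hat f(x))<b\mid\theta,x,y\big)-\Pr\nolimits_0\big(\ell(y,\hat f(x))<b\mid\theta,x,y\big)\Big].$$
The optimal single-query advantage $\mathrm{Adv}^*$ is the total variation distance between the two laws of $(\theta,x,y,\hat f(x))$. Thus $\mathrm{Adv}_{\rm thr}\le\mathrm{Adv}^*$.

Tan et al. use sample-specific thresholds (Ye et al., 2022) in their experiments and the optimal attack in their theory. Our lower bounds are for the weaker attack, and our upper bounds are for the stronger one.

### 2.1 Regularized Learners

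Write $X=(x_i)_{i\le n}$ and $\mathbf y=(y_i)_{i\le n}$.

**Definition 2** (Regularized learner). Let $\mathcal F$ be any class of functions and $\Omega:\mathcal F\to\mathbb R\cup\{\infty\}$ any penalty. Both may depend on $X$ and on the seed, but not on $\mathbf y$ or $\theta$. Put
$$J_{\mathbf y}(f)=\sum_{i=1}^n\ell(y_i,f(x_i))+\Omega(f).$$
A learner is *regularized, with optimization error $\varepsilon$*, if $\inf J_{\mathbf y}$ is finite and $\mathbb E[J_{\mathbf y}(\hat f)-\inf J_{\mathbf y}]\le\varepsilon$.

A *Gibbs learner* draws $\hat f$ from the law proportional to $\exp(-\sum_i\ell(y_i,f(x_i))/T)\,d\pi(f)$. Here $T>0$, and the probability measure $\pi$ may depend on $X$. We count it as regularized, with $\varepsilon=0$.

The definition includes ridge, lasso and kernel logistic regression, with or without objective perturbation. It also includes global minimizers for networks of any size under weight decay, sparsity constraints, or penalties on confidence or on input gradients of the logit.

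### 2.2 Utility and Range

Since $\mathbb Ez^2=1$, regressing the test output on $z$ gives
$$\hat f(x)=\alpha(z+r),\qquad \alpha=\mathbb E_0[z\hat f(x)],\qquad\mathbb E_0[zr]=0,$$
whenever $\alpha>0$. We measure utility by either of
$$\mathrm{SNR}=(\mathbb E_0r^2)^{-1/2},\qquad \Delta=\mathbb E_0\big[\ell(y,\hat f(x))-\ell(y,\sigma z)\big].$$
In the asymptotic description of Tan et al., $r$ is Gaussian and SNR determines the misclassification error. Every learner has $\mathrm{SNR}\le\frac\sigma2\sqrt{n/d}$ (Appendix B).

**Definition 3** (Range). For $1\le B\le R$, a normalized output $h$ has *range $(B,R)$* if $\mathbb E_0e^{|h|/B}\le2$ and $\mathbb E_1e^{|h|/R}\le2$.

The range of $\hat f(x)/\alpha$ is unchanged by rescaling $\hat f$. Heavily regularized models with very small logits are therefore allowed.

## 3 THE PRIVACY–UTILITY TRADE-OFF AT EVERY WIDTH

### 3.1 The Lower Bound

**Theorem 1.** For every $\sigma>0$ and $B\ge1$ there is $c>0$ with the following property. Let $n$, $d$, $R\ge B$ and the nuisance features be arbitrary, and put $\kappa=\min\{1,d/n\}$. Let $\hat f$ be a regularized learner with optimization error $\varepsilon$.

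(a) If $\alpha>0$, the output $\hat f(x)/\alpha$ has range $(B,R)$, and $\varepsilon\le c\,\alpha\min\{n,d\}$, then
$$\mathrm{Adv}_{\rm thr}\ \ge\ c\,\min\Big\{\kappa\cdot\mathrm{SNR},\ \frac{\sqrt\kappa}{R\log^2(eR/\kappa)}\Big\}.$$

(b) If $\hat f(x)/\sigma$ has range $(B,R)$, $\varepsilon\le c\,\sigma\min\{n,d\}$ and $\Delta\le c$, then the same bound holds with $\Delta^{-1/2}$ in place of SNR.

In particular, fix $n/d$, as in the bi-level experiments of Tan et al. No sequence of widths and penalties with bounded range can drive the advantage of the minimizer to zero.

The theorem also applies to minimizers of other losses. Any real-valued loss for binary labels can be written as
$$\tilde\ell(y,t)=\tilde\ell(0,t)-y\,[\tilde\ell(0,t)-\tilde\ell(1,t)].$$
It differs from the cross-entropy of the bracketed score by a term that does not involve $y$, and that term can be absorbed into $\Omega$. Theorem 1 therefore bounds $\mathrm{Adv}^*$ in terms of the utility and range of this score. For squared loss the score is $2\hat f(x)-1$.

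### 3.2 The Three-Label Coupling

Move $\theta$ by a small angle $t$ in a random direction to obtain $\theta'$, which has the same law. Alongside the true labels $\mathbf y$, we construct label vectors $\mathbf y'$ and $\mathbf y''$ that are independent samples under $\theta'$. The first agrees with $\mathbf y$ as often as possible. The noise in the second points from $\theta'$ back toward $\theta$, with strength $a\asymp\sqrt\kappa$. Ordinary label noise has a component of that size in the $d$ informative directions, so this can be arranged without changing the law of $\mathbf y''$.

Now split each logit into a softly clipped residual and a remainder. Score the residual against $\mathbf y''$ and the remainder against $\mathbf y'$. A rearrangement inequality shows that using two independent label vectors in this way cannot lower the expected optimal objective.

If $\hat f$ treated its training points like test points, however, it would lower that objective. In normalized units it would gain order $at$ per point from $\mathbf y''$ and lose only order $t^2$ from $\mathbf y'$. Taking $t$ to be a small multiple of $a$ forces a train–test discrepancy of order $\kappa$. The residual is clipped at scale $1/\mathrm{SNR}$, which turns this discrepancy into an advantage of order $\kappa\cdot\mathrm{SNR}$. The remainder accounts for the second term in the minimum. Appendices C and D give the proof.

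## 4 THE SIZE OF THE BLESSING: A NARROW MODEL MATCHES THE BOUND

**Theorem 2.** Let $d\le n$ and $\max\{d/n,1/d\}\le\nu^2\le1$. There is a regularized learner with $\varepsilon=0$ that is linear in $u$, whose output $\hat f(x)/\alpha$ has range $(C,C)$, and for which
$$\mathrm{SNR}\ge\frac c\nu,\qquad\mathrm{Adv}^*\le\frac d{n\nu}.$$
The constants $c,C>0$ depend only on $\sigma$. The learner can be taken to be ridge logistic regression with a Gaussian linear term in the penalty. With a different penalty, it also satisfies $\alpha=\sigma$ and $\Delta\le C\nu^2$.

The random linear term is a Gaussian form of the objective perturbation of Chaudhuri et al. (2011). Comparing the two theorems bounds what width can contribute.

**Corollary 3.** There are $c',C'>0$, depending only on $\sigma$ and $B$, for which the following holds. Let $d\le n\le d^2$, let $\hat f$ satisfy the assumptions of Theorem 1(a), and suppose
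$$\mathrm{SNR}(\hat f)\le\frac{c'\sqrt{n/d}}{R\log^2(eRn/d)}.$$
Then some $d$-parameter learner $\hat f_0$ from Theorem 2 has $\mathrm{SNR}(\hat f_0)\ge\mathrm{SNR}(\hat f)$ and $\mathrm{Adv}^*(\hat f_0)\le C'\,\mathrm{Adv}_{\rm thr}(\hat f)$.

The restriction to regularized learners cannot be removed. The following example uses the sample-splitting idea of Tang et al. (2022).

**Proposition 4.** For $2d\le n\le d^2$, there is a learner with $\mathrm{SNR}\ge c\sqrt{n/d}$ and $\mathrm{Adv}^*=0$ whose output $\hat f(x)/\alpha$ has range $(C,C)$. The constants depend only on $\sigma$.

By Theorem 1, this learner has optimization error at least of order $\alpha d$ for every possible penalty. Appendix E proves all three statements.

## 5 DISCUSSION

The blessing of dimensionality of Tan et al. compares widths within one family of regularizers. Once the regularizer may be chosen freely, and under the conditions of Corollary 3, the best advantage is of order $(d/n)\cdot\mathrm{SNR}$ and a narrow model attains it. The relevant dimension is that of the signal, however many parameters the model has.

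Larger gains against single queries are possible, as Proposition 4 shows. For learners of bounded range, they require departing substantially from every penalized objective. It would be interesting to know whether early stopping in neural networks can do this. The sharp constant in Theorem 1 and the need for its logarithm also remain open.

## References

- E. Aubinais, E. Gassiat, P. Piantanida (2023). Fundamental limits of membership inference attacks on machine learning models. arXiv:2310.13786.
- T. T. Cai, Y. Wang, L. Zhang (2023). Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.
- K. Chaudhuri, C. Monteleoni, A. Sarwate (2011). Differentially private empirical risk minimization. *JMLR* 12.
- C. Cheng, R. F. Barber (2026). Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405.
- C. Cheng, J. Duchi, R. Kuditipudi (2022). Memorize to generalize: On the necessity of interpolation in high dimensional linear regression. *COLT*.
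- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- V. Dorseuil, J. Atif, O. Cappé (2026). Assessing per-sample membership inference vulnerability without retraining. arXiv:2602.15919.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan (2015). Robust traceability from trace amounts. *FOCS*.
- R. Gill, B. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.
- G. G. Lorentz (1953). An inequality for rearrangements. *American Mathematical Monthly* 60.
- M. Lovig (2026). Decoupled descent: Exact test error tracking via approximate message passing. arXiv:2604.27883.
- R. T. Rockafellar (1966). Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics* 17.
- A. Sablayrolles, M. Douze, Y. Ollivier, C. Schmid, H. Jégou (2019). White-box vs black-box: Bayes optimal strategies for membership inference. *ICML*.
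- J. Tan, B. Mason, H. Javadi, R. Baraniuk (2022). Parameters or privacy: A provable tradeoff between overparameterization and membership inference. *NeurIPS*.
- J. Tan, D. LeJeune, B. Mason, H. Javadi, R. Baraniuk (2023). A blessing of dimensionality in membership inference through regularization. *AISTATS*. arXiv:2205.14055.
- X. Tang et al. (2022). Mitigating membership inference attacks by self-distillation through a novel ensemble architecture. *USENIX Security*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- S. Voitovych et al. (2025). On traceability in $\ell_p$ stochastic convex optimization. arXiv:2502.17384.
- J. Ye et al. (2022). Enhanced membership inference attacks against machine learning models. *CCS*.
- S. Yeom, I. Giacomelli, M. Fredrikson, S. Jha (2018). Privacy risk in machine learning: Analyzing the connection to overfitting. *CSF*.

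## Appendix A. Scope and limitations

Theorem 1 averages over the Gaussian coefficients and lets the adversary know the data distribution. It measures utility through the logits and makes no claim from misclassification error alone. Its constant is small, so it does not conflict with the numerical gains reported by Tan et al.

Penalties tuned as functions of the problem parameters are covered. Early stopping, local minima and tuning on the training labels are covered only when they meet the optimization-error condition for some label-independent penalty. The upper bounds concern one query at the candidate record and give no guarantee against other attacks.

## Appendix B. Standard facts

**Operator norm** (Davidson and Szarek, 2001). An $n\times d$ matrix of independent standard normal entries has norm greater than $\sqrt n+\sqrt d+k$ with probability at most $e^{-k^2/2}$.

**Tail norms** (Vershynin, 2018, Chapter 2). The sub-Gaussian and sub-exponential norms satisfy $\|YY'\|_{\psi_1}\le\|Y\|_{\psi_2}\|Y'\|_{\psi_2}$. Independent centered variables satisfy $\|\sum Y_i\|_{\psi_2}^2\le C\sum\|Y_i\|_{\psi_2}^2$.

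Throughout, write
$$\omega=\|u\|,\qquad Q=|z|+\omega .$$
We have $\mathbb E\omega^2=1$ and $\|\omega\|_{\psi_2}\le C$, and $z/\omega$ is standard normal. Hence $\|Q\|_{\psi_1}\le C$, uniformly in $d$.

**Association.** If $F$ and $G$ are nonnegative nondecreasing functions of one real random variable, then $\mathbb E[FG]\ge\mathbb EF\,\mathbb EG$. This is Chebyshev's association inequality.

**The largest SNR.** The van Trees inequality (Gill and Levit, 1995) says that a standard normal parameter, observed with Fisher information at most $I$, has Bayes squared error at least $1/(1+I)$. For each coordinate of $\theta$, given the others, we may take $I=\sigma^2n/(4d)$. The best predictor of $z$ at a test point is $u^\top\mathbb E[\theta\mid S]$, so its squared error is also at least $1/(1+I)$. The best multiple of $\hat f(x)$ has squared error $1/(1+\mathrm{SNR}^2)$. Therefore $\mathrm{SNR}^2\le I$.

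## Appendix C. Three-label analysis of regularized learners

In Appendices C and D, constants $c,C>0$ depend only on $\sigma$ and $B$ and may change between lines. We treat both parts of Theorem 1 together. In part (a), put $s=1/\mathrm{SNR}$. In part (b), put $s=\sqrt\Delta$ and let $\alpha$ denote $\sigma$. In both parts, put $h=\hat f(x)/\alpha$ and $r=h-z$. The range assumption gives $\mathbb E_0h^2\le2B^2$.

### C.1 Splitting the labels

Fix $X$ and the seed. Let $\chi_1,\dots,\chi_n$ be bounded, nondecreasing, 1-Lipschitz functions. With $h_i(f)=f(x_i)/\alpha$, define
$$J_{\mathbf y',\mathbf y''}(f)=J_{\mathbf y'}(f)+\alpha\sum_i(y_i'-y_i'')\,\chi_i(h_i(f)),\qquad J^*(\mathbf y',\mathbf y'')=\inf_fJ_{\mathbf y',\mathbf y''}(f).$$
For a Gibbs learner, take $\Omega=0$ and instead define
$$J^*(\mathbf y',\mathbf y'')=-T\log\int e^{-J_{\mathbf y',\mathbf y''}/T}\,d\pi.$$
In that case the randomness used to draw $\hat f$ is not part of the fixed seed. In both cases $J^*$ is finite, and $J^*(\mathbf y,\mathbf y)$ does not depend on the $\chi_i$.

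**Lemma 5.** If $\mathbf y'$ and $\mathbf y''$ are independent and have the same product law on $\{0,1\}^n$, then $\mathbb EJ^*(\mathbf y',\mathbf y'')\ge\mathbb EJ^*(\mathbf y',\mathbf y')$.

*Proof.* Put $o_i(k)=k-\chi_i(k)$, which is nondecreasing. The $i$th pair of labels enters the objective only through $-\alpha[y_i'\,o_i(h_i)+y_i''\,\chi_i(h_i)]$. Fix all other pairs, and use subscripts for the value of this one. We claim that
$$J^*_{10}+J^*_{01}\ge J^*_{00}+J^*_{11}.\tag{1}$$

Given $f,g\in\mathcal F$, let $f^+$ be the one with the larger value of $h_i$, and let $f^-$ be the other. Monotonicity gives $o_i(h_i(f))+\chi_i(h_i(g))\le h_i(f^+)$. Hence
$$J_{10}(f)+J_{01}(g)\ge J_{00}(f^-)+J_{11}(f^+),$$
and taking infima proves (1). For a Gibbs learner, (1) is the association inequality for $e^{\alpha o_i(h_i)/T}$ and $e^{\alpha\chi_i(h_i)/T}$ under the law proportional to $e^{-J_{00}/T}d\pi$.

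Let $p_i=\Pr(y_i'=1)$. Replacing the independent pair $(y_i',y_i'')$ by $(y_i',y_i')$ decreases the conditional expectation of $J^*$ by
$$p_i(1-p_i)\,(J^*_{10}+J^*_{01}-J^*_{00}-J^*_{11})\ge0.$$
The pairs are independent across $i$, so we can make this replacement one coordinate at a time. ∎

### C.2 The coupling

The construction has parameters $M\ge1$, $0<t\le a\le1/M$ and $\tau>0$, chosen in Appendix D. Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$\chi(k)=\tau\tanh(k/\tau),\qquad w(k,\omega)=\psi(k/M)\,\mathbf 1\{\omega\le M\},\qquad w_0=\mu(-2M).$$

Generate the true labels as $y_i=\mathbf 1\{V_i\le\mu(z_i)\}$, where the $V_i$ are independent and uniform on $[0,1]$. Draw fresh standard Gaussian vectors $\zeta\in\mathbb R^d$ and $G^0\in\mathbb R^n$, and set
$$\theta'=\theta\cos t-\zeta\sin t,\qquad\xi=\theta\sin t+\zeta\cos t,\qquad z_i'=u_i^\top\theta'.$$
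Then $\theta'$ and $\xi$ are independent standard Gaussian vectors.

Let $U$ have rows $u_i^\top$. If $a\|U\|\le1$, put
$$G=aU\xi+(I-a^2UU^\top)^{1/2}G^0.$$
Otherwise put $G=0$. Finally, using fresh independent coins for $\mathbf y''$, let
$$y_i'=\mathbf 1\{V_i\le\mu(z_i')\},\qquad y_i''\sim\mathrm{Bernoulli}\big(\mu(z_i')+w_0\,w(z_i',\omega_i)\sin G_i\big).\tag{2}$$
The choice of $w_0$ keeps these probabilities in $[0,1]$.

We also need the one-record version of this construction. Given $(y,z,\omega)$, take independent standard normals $N,N^0$ and set
$$z'=z\cos t-\omega N\sin t,\qquad G=a(z\sin t+\omega N\cos t)+\sqrt{1-a^2\omega^2}\,N^0.$$
When $\omega>M$, the value of $G$ is irrelevant and we set it to zero. Independently, draw a uniform $V$ conditioned on $\mathbf 1\{V\le\mu(z)\}=y$. Define $y'$ and $y''$ by (2). For $k\in\mathbb R$, put
$$\Psi(k;y,z,\omega)=\mathbb E\big[(y''-y')\,\chi(k-z')+(y'-y)\,k\ \big|\ y,z,\omega\big].\tag{3}$$
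We abbreviate $\mathbb E_m\Psi(h;y,z,\omega)$ to $\mathbb E_m\Psi$.

### C.3 The statistic on training points

**Lemma 6.** $\mathbb E_1\Psi\le\varepsilon/(\alpha n)+\tau\Pr(a\|U\|>1)$.

*Proof.* Condition on $X$, the seed and $\theta'$. The vector $G$ is either standard Gaussian or zero, and it is independent of $(V_i)$. Since $\mathbb E\sin G_i=0$, the vectors $\mathbf y'$ and $\mathbf y''$ are independent, each with law $\bigotimes_i\mathrm{Bernoulli}(\mu(z_i'))$.

Apply Lemma 5 with $\chi_i(k)=\chi(k-z_i')$, and average over $\theta'$. Given $X$ and the seed, $\mathbf y'$ and $\mathbf y$ have the same law. Under that conditioning,
$$\mathbb EJ^*(\mathbf y',\mathbf y'')\ge\mathbb EJ^*(\mathbf y,\mathbf y).\tag{4}$$

Write $h_i=h_i(\hat f)$ and $\Gamma_i=(y_i''-y_i')\chi(h_i-z_i')+(y_i'-y_i)h_i$. Using $\hat f$ as a competitor gives
$$J^*(\mathbf y',\mathbf y'')\le J_{\mathbf y',\mathbf y''}(\hat f)=J_{\mathbf y}(\hat f)-\alpha\sum_i\Gamma_i.$$
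Combining this with (4), and then averaging over $X$ and the seed, yields
$$\sum_i\mathbb E\Gamma_i\le\varepsilon/\alpha.\tag{5}$$
For a Gibbs learner, Jensen's inequality bounds $J^*(\mathbf y',\mathbf y'')-J^*(\mathbf y,\mathbf y)$ by the average of $-\alpha\sum_i\Gamma_i$ over the draw of $\hat f$. This gives (5) with $\varepsilon=0$.

Now condition on $(\theta,X,\mathbf y,\hat f)$. The vectors $\zeta$ and $G^0$ remain independent standard Gaussians. Independently of them, $V_i$ is uniform subject to its label constraint, because the learner sees $(V_i)$ only through $\mathbf y$.

On the event $a\|U\|\le1$, the triple $(z_i',y_i',y_i'')$ therefore has exactly the one-record law. The conditional mean of $\Gamma_i$ is then $\Psi(h_i;y_i,z_i,\omega_i)$. Off this event, only the sine term in (2) is missing, which changes the conditional mean by at most $\tau$. Substituting in (5) and dividing by $n$ proves the lemma. ∎

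## Appendix D. Proof of Theorem 1

### D.1 The signal in the test output

For fixed $(h,\omega)$, define $H(k)=w(k,\omega)\,\chi(h-k)$.

**Lemma 7.** There are constants $M,K\ge1$ such that, whenever $a\le1/16$, the choice $\tau=Ks+a$ satisfies $\tau\le C$ and
$$\mathbb E_0\big[zH(z)-\omega^2H'(z)\big]\ge\tfrac12 .$$

*Proof.* Write $w=w(z,\omega)$, and let $w_z$ be its derivative in the first argument. The integrand equals
$$zw\chi(r)-\omega^2w_z\chi(r)+\omega^2w\chi'(r).\tag{6}$$
Put $\varrho=\min\{1,|r|/\tau\}$. Elementary bounds on $\tanh$ give
$$|\chi(r)|\le\min\{|r|,\tau\},\qquad|r-\chi(r)|\le|r|\varrho,\qquad 0\le1-\chi'(r)\le\varrho^2\le\varrho .$$
Also $|w_z|\le\|\psi'\|_\infty/M$.

*Part (a).* Take $K=M$. We have $\mathbb E_0[zr]=0$, $\mathbb E\omega^2=1$ and $\|r\|_2=s\le2B$. In particular $\tau\le2BM+1$. The expectation of (6) is at least
$$1-\mathbb E_0\big[(|zr|+\omega^2)(\varrho+1-w)\big]-\frac CM\,\mathbb E_0[\omega^2|r|].$$
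By Hölder's inequality this is at least $1-C(\|\varrho\|_4+\|1-w\|_4+1/M)$, where $C$ does not depend on $M$. Moreover,
$$\|\varrho\|_4\le(s/\tau)^{1/2}\le M^{-1/2},\qquad\|1-w\|_4\le\Pr(Q>M)^{1/4}.$$
A sufficiently large $M$ proves the claim.

*Part (b).* Choose $M\ge\max\{1,\|\psi'\|_\infty\}$ so that $\mathbb E[\omega^2w]\ge7/8$ for all $d$. We have
$$\Delta=\mathbb E_0\big[\rho(\sigma z+\sigma r)-\rho(\sigma z)-\sigma r\rho'(\sigma z)\big].$$
The integrand is nonnegative, and it is at least $c\min\{r^2,1\}$ when $|z|\le2M$. If $\tau\le1$, it follows that
$$\mathbb E_0[\omega^2w\varrho^2]\le\frac{M^2}{\tau^2}\,\mathbb E_0\big[w\min\{r^2,1\}\big]\le\frac C{K^2}.$$
Choose $K$ to make this at most $1/8$. Take the constant in the assumption $\Delta\le c$ small enough that $Ks\le1/16$, so that $\tau\le1/8$. The first two terms of (6) then have total expectation at least $-2\tau\ge-1/4$. The third has expectation at least $3/4$. ∎

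### D.2 The statistic on test points

Fix $M$, $K$ and $\tau=Ks+a$ as in Lemma 7.

**Lemma 8.** There are constants $c_0\in(0,1]$ and $c_1>0$ such that, for every $a\le\min\{1/M,1/16\}$, the choice $t=c_0a$ gives $\mathbb E_0\Psi\ge c_1a^2$.

*Proof.* At a test point, $y$ is $\mathrm{Bernoulli}(\mu(z))$ given $(h,z,\omega)$. After averaging over $y$, the variable $V$ in (3) is thus uniform and independent of $(h,z,\omega,N,N^0)$. Hence
$$\mathbb E_0\Psi=w_0\,\mathbb E_0[H(z')\sin G]+\mathbb E_0\big[(\mu(z')-\mu(z))h\big].\tag{7}$$

Taylor's theorem gives $|\mathbb E_N\mu(z')-\mu(z)|\le Ct^2(1+Q)^2$. By Cauchy–Schwarz, the second term of (7) is at least $-Ct^2$.

For the first term, fix $(h,z,\omega)$. We may assume $\omega\le M$, since otherwise $H=0$. For an angle $\varphi$, put
$$Z=z\cos\varphi-\omega N\sin\varphi,\qquad W=z\sin\varphi+\omega N\cos\varphi,\qquad D(\varphi)=\mathbb E_N[H(Z)\sin(aW)].$$
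Averaging over $N^0$ shows that
$$\mathbb E_{N,N^0}[H(z')\sin G]=e^{-(1-a^2\omega^2)/2}D(t).$$
Since $dZ/d\varphi=-W$ and $dW/d\varphi=Z$,
$$D'(\varphi)=\mathbb E_N\big[aZ\cos(aW)H(Z)-W\sin(aW)H'(Z)\big].$$
The identities $\mathbb E\cos(kN)=e^{-k^2/2}$ and $\mathbb E[N\sin(kN)]=ke^{-k^2/2}$ give
$$D(0)=0,\qquad D'(0)=a\,e^{-a^2\omega^2/2}\big[zH(z)-\omega^2H'(z)\big].$$

Differentiating again, and using $|\sin(aW)|\le\min\{1,a|W|\}$ and $a\le1$, we obtain
$$|D''|\le a\,\mathbb E_N\Big[(|W|+Z^2)\|H\|_\infty+3|ZW|\,\|H'\|_\infty+|W|^3\|H''\|_\infty\Big].$$
Because $\tau\le C$, each of the three norms is at most $C/\tau$. Also $a\le\tau$ and $|Z|,|W|\le|z|+\omega|N|$. Thus $|D''|\le C(1+Q)^3$.

Taylor's theorem, Lemma 7 and (7) now give
$$\mathbb E_0\Psi\ge\tfrac12e^{-1/2}w_0\,at-C_1t^2\ge\tfrac14w_0\,at-C_1t^2,$$
where $C_1$ does not depend on $a$ or $t$. Take $c_0=\min\{1,w_0/(8C_1)\}$ and $c_1=w_0c_0/8$. ∎

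### D.3 From the statistic to a loss threshold

**Lemma 9.** For every $\Lambda\ge1$,
$$\mathbb E_0\Psi-\mathbb E_1\Psi\le(2\tau+CtR\Lambda^2)\,\mathrm{Adv}_{\rm thr}+CtR\Lambda e^{-c\Lambda}.$$

*Proof.* The integrand in (3) can be rewritten as
$$(y''-y)\,\chi(k-z')+(y'-y)\,\big(k-\chi(k-z')\big).$$
It is nonincreasing in $k$ when $y=1$ and nondecreasing when $y=0$. Thus $\Psi$ is a nondecreasing function of the loss.

The functions $\log\mu$ and $\log(1-\mu)$ are $\sigma$-Lipschitz. It follows that $\Pr(y'\ne y\mid y,z,\omega,z')\le\sigma|z-z'|$. Since $\mathbb E_N|z-z'|\le tQ$, differentiating (3) gives
$$|\partial_k\Psi|\le\mathbb E_N\chi'(k-z')+\sigma tQ.\tag{8}$$

Condition on $(\theta,x,y)$, whose law is the same for $m=0$ and $m=1$. Let $A\in[0,1]$ be the supremum in Definition 1, so that $\mathbb EA=\mathrm{Adv}_{\rm thr}$. With conditional probabilities, put
$$\delta(k)=\begin{cases}\Pr_1(h>k)-\Pr_0(h>k),&y=1,\\ \Pr_1(h<k)-\Pr_0(h<k),&y=0.\end{cases}$$
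These events are sublevel sets of the loss, so $\delta(k)\le A$. The function $\Psi$ is Lipschitz in $k$, and $h$ is integrable. The conditional difference $\mathbb E_0\Psi-\mathbb E_1\Psi$ therefore equals $\int|\partial_k\Psi|\,\delta(k)\,dk$. By (8) and $\int\chi'=2\tau$, this is at most
$$2\tau A+\sigma tQ\int\delta(k)_+\,dk.$$
Splitting the last integral at $|k|=R\Lambda$ gives
$$\int\delta(k)_+\,dk\le2R\Lambda A+2\sum_{m=0}^1\mathbb E_m\big[(|h|-R\Lambda)_+\mid\theta,x,y\big].$$

Now remove the conditioning. The sub-exponential tail of $Q$ gives $\mathbb E[QA]\le\Lambda\,\mathrm{Adv}_{\rm thr}+Ce^{-c\Lambda}$. The range assumption gives $\mathbb E_m(|h|-R\Lambda)_+^2\le4R^2e^{-\Lambda}$ for both values of $m$. By Cauchy–Schwarz, $\mathbb E_m[Q(|h|-R\Lambda)_+]\le CRe^{-\Lambda/2}$. Collecting terms proves the lemma. ∎

### D.4 Choice of parameters

Put $\bar n=\max\{n,d\}$, so that $\kappa=d/\bar n$. Take $a=\sqrt\kappa/(L+2)$ for a constant $L\ge\max\{M,16\}$, and take $t=c_0a$. The operator norm bound gives
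$$\Pr(a\|U\|>1)\le e^{-L^2\bar n/2}\le\frac{e^{-L^2/2}}{\bar n}\le(L+2)^2e^{-L^2/2}a^2.$$
Neither $c_1$ nor the bound $\tau\le C$ depends on $L$. We can therefore fix $L$ so that $\tau\Pr(a\|U\|>1)\le c_1a^2/4$.

The assumption on $\varepsilon$ reads $\varepsilon/(\alpha n)\le c\kappa$. For small enough $c$, this is also at most $c_1a^2/4$. Lemmas 6 and 8 then give
$$\mathbb E_0\Psi-\mathbb E_1\Psi\ge c_1a^2/2.$$

Take $\Lambda=C_2\log(eR/\kappa)$, with $C_2$ large enough that the last term in Lemma 9 is at most $c_1a^2/4$. Since $\tau=Ks+a$, $t\le a$ and $a\asymp\sqrt\kappa$, we conclude that
$$\mathrm{Adv}_{\rm thr}\ge\frac{c\,\kappa}{s+R\sqrt\kappa\,\log^2(eR/\kappa)}.$$
This implies both parts of Theorem 1. ∎

## Appendix E. Proofs of the matching constructions

### E.1 Proof of Theorem 2

Constants in this proof depend only on $\sigma$. Draw $g\sim\mathcal N(0,I_d)$ and put
$$b=\frac dn\sum_{i=1}^n\big(y_i-\tfrac12\big)u_i+\nu g.$$
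On functions $f(x)=u^\top\beta$, consider the label-independent penalty
$$\Omega(\beta)=\frac\lambda2\|\beta\|^2-\frac{n\nu}d\,g^\top\beta-\sum_i\Big[\rho(u_i^\top\beta)-\tfrac12u_i^\top\beta\Big].\tag{9}$$
The objective is quadratic, with minimizer $nb/(d\lambda)$. Positive rescaling changes neither SNR, nor the normalized output, nor the advantage. We may therefore analyze $\hat f(x)=u^\top b$.

*Utility.* Let $q=\|\theta\|^2/d$ and $\bar\mu(q)=\mathbb E\mu'(\sqrt q\,N)$, where $N$ is standard normal. Gaussian integration by parts gives $\mathbb E[b\mid\theta]=\bar\mu(q)\theta$. The function $\bar\mu$ is positive and bounded. It is also Lipschitz, since $\bar\mu'(q)=\frac12\mathbb E\mu'''(\sqrt qN)$.

The probability that $q\in[1/2,2]$ is bounded below uniformly in $d$. Hence $\alpha=\mathbb E[q\bar\mu(q)]\ge c$. Since $\alpha$ is the least-squares coefficient,
$$\frac{\alpha^2}{\mathrm{SNR}^2}\le\frac{\mathbb E\|b-\bar\mu(1)\theta\|^2}d\le C\,\mathbb E[q(q-1)^2]+\frac d{4n}+\nu^2\le C\nu^2.$$
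The last step uses $\mathbb E[q(q-1)^2]\le C/d$. Thus $\mathrm{SNR}\ge c/\nu$. If $\lambda$ in (9) is chosen so that the minimizer has $\alpha=\sigma$, then $\rho''\le1/4$ gives $\Delta\le\sigma^2/(8\,\mathrm{SNR}^2)\le C\nu^2$.

*Range.* Given $\theta$, each coordinate of $b-\nu g-\bar\mu(q)\theta$ is a sum of independent centered terms, with sub-Gaussian norm at most $C\sqrt{d/n}$. Hence $\|b_j\|_{\psi_2}\le C$ for every $j$. The triangle inequality then bounds the sub-exponential norm of $\|b\|^2/d$ by $C$.

A test output is distributed as $N\|b\|/\sqrt d$, with $N$ independent of $b$, so it has sub-exponential norm at most $C$. At training point $i$, the same argument applies after removing the $i$th summand of $b$. That summand contributes at most $\omega_i^2/2$ in absolute value. Since $\alpha\ge c$, the range is $(C,C)$.

*Advantage.* Couple the two cases of Experiment 1 by replacing the candidate record with an independent record $(x_0,y_0)$. Given $\theta$ and all records, both outputs are Gaussian with variance $\nu^2\omega^2$. Their means differ by at most $\frac d{2n}\omega(\omega+\|u_0\|)$. Therefore
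$$\mathrm{Adv}^*\le\frac{d\;\mathbb E[\omega+\|u_0\|]}{2\sqrt{2\pi}\,n\nu}\le\frac{d}{\sqrt{2\pi}\,n\nu}.$$

*Ridge logistic regression.* Delete the last sum in (9). Let $\hat\beta$ be the resulting minimizer and put $b_\lambda=d\lambda\hat\beta/n$. The optimality condition is $T_\lambda(b_\lambda)=b$, where
$$T_\lambda(\beta)=\beta+\frac dn\sum_i\Big[\rho'\Big(\frac{n\,u_i^\top\beta}{d\lambda}\Big)-\frac12\Big]u_i.$$
This map is the gradient of a smooth 1-strongly convex function, so it is a diffeomorphism. It fixes zero. As $\lambda\to\infty$, it converges locally uniformly to the identity, together with its Jacobian. Hence $\|b_\lambda\|\le\|b\|$ and $b_\lambda\to b$.

Given $S$, the change-of-variables formula shows that the density of $b_\lambda$ converges pointwise to that of $b$. Scheffé's lemma gives convergence in total variation, so the advantages converge.

For both training and test points,
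$$|u^\top b_\lambda|\le\omega\|b\|\le d\omega^2+\frac1n\sum_id\omega_i^2+\|g\|^2.$$
For fixed $n,d$, the right side is a quadratic form in standard Gaussians with coefficients at most 2. Its exponential moment is finite after division by any constant larger than 4. Dominated convergence now transfers the bounds on SNR and range, with adjusted constants, to all sufficiently large $\lambda$. ∎

### E.2 Proof of Corollary 3

Let $c_2$ be the constant in the SNR bound of Theorem 2, and take $c'=\min\{1,c_2\}$. Choose $\nu=\min\{1,c_2/\mathrm{SNR}(\hat f)\}$. Then $\nu^2\ge d/n\ge1/d$, so Theorem 2 applies and gives $\mathrm{SNR}(\hat f_0)\ge\mathrm{SNR}(\hat f)$.

The range assumption implies $\mathrm{SNR}(\hat f)\ge1/(2B)$. Therefore
$$\mathrm{Adv}^*(\hat f_0)\le\frac d{n\nu}\le C\,\frac dn\,\mathrm{SNR}(\hat f).$$
Under the assumed upper bound on SNR, the minimum in Theorem 1(a) is its first term. The claim follows. ∎

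### E.3 Proof of Proposition 4

Take two disjoint subsamples of size $n'=\lfloor n/2\rfloor$. Compute the vector $b$ of Appendix E.1 on each, with $\nu^2=d/n'$ and independent noise, obtaining $b^{(1)}$ and $b^{(2)}$. Define $\hat f(x)=u^\top b^{(2)}$ if $u$ occurs in the first subsample, and $\hat f(x)=u^\top b^{(1)}$ otherwise.

The Gaussian feature vectors are almost surely distinct. Every candidate, member or not, is therefore answered by a vector that is independent of it given $\theta$. The two vectors have the same conditional law. Hence $(\theta,x,y,\hat f(x))$ has the same law for $m=0$ and $m=1$, and $\mathrm{Adv}^*=0$. The bounds on SNR and range follow from the test-point bounds of Appendix E.1. ∎
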